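# Two-edge connectivity with disjunctive constraints and metric weights: The price of conflicts and the limits of valid inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network survivability; Disjunctive constraints; Integrality gap; Valid inequalities; Hardness of approximation

**Abstract.** We study the two-edge-connected subgraph problem with disjunctive constraints on complete graphs with metric weights. Each edge has at most Δ conflicts, and the edges without conflicts form a 3-edge-connected spanning graph. Let γ(Δ) be the worst factor by which conflicts raise the optimum on large instances. We show that γ(Δ) = Θ(Δ). We then intersect the exact two-edge-connected subgraph polytope, the exact stable set polytope of the conflicts, and all disjunctive F-partition inequalities. The worst-case gap of this relaxation is still (1 − o(1))γ(Δ) as Δ grows. For every ε > 0 and every sufficiently large fixed Δ, approximation within (1 − ε)γ(Δ) is NP-hard, and no family of valid inequalities with short certificates achieves that ratio unless NP = coNP.

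## 1. Introduction

A graph is *two-edge-connected* if each of its cuts contains at least two edges. The *Two-Edge-Connected subgraph Problem* (TECP) asks for a cheapest spanning subgraph with this property. In the *disjunctive* version (DTECP), some pairs of edges are in conflict, and a solution may not contain both edges of such a pair.

Almudahka, Diarrassouba, Mahjoub, and Taktak (2023) introduced the DTECP. They strengthened its cut formulation by clique, odd cycle and disjunctive F-partition inequalities, and tested it on complete graphs derived from TSPLIB. Some root gaps remained large, and they proposed to reduce them by further classes of valid inequalities.

We ask how much such inequalities can achieve in the worst case when the weights are metric. The benchmark is the bound obtained by deleting all conflicts and solving the TECP. We show that, asymptotically in the number of conflicts per edge, this benchmark cannot be beaten.

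### 1.1. Contributions

A *Δ-instance* consists of a complete graph on $n$ nodes, nonnegative weights satisfying the triangle inequalities, and conflicts such that each edge has at most $\Delta\ge1$ of them. Distinct nodes may be at distance zero. As in Almudahka et al. (2023), the edges without conflicts must form a 3-edge-connected spanning graph.

Let $\mathrm{opt}$ and $z_0$ be the optimal values with and without the conflicts. The *price of conflicts* is

$$\gamma(\Delta)=\limsup_{n\to\infty}\ \sup\frac{\mathrm{opt}}{z_0},$$

where the supremum is over Δ-instances with $n$ nodes and $z_0>0$. We prove the following.

1. We have $\frac{17}{32}\Delta-3\le\gamma(\Delta)\le\frac{16\Delta+4}{3}$ (Proposition 6 and Corollary 9). There is a randomized $(15\Delta+\frac12)$-approximation algorithm for Δ-instances (Theorem 3).
2. Impose every inequality valid for the TECP, every inequality valid for conflict-free edge sets, and every disjunctive F-partition inequality. The worst-case gap on large Δ-instances is then between $\gamma(\Delta)-O(\Delta^{10/11})$ and $\gamma(\Delta)$ (Theorem 11).
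3. For every $\varepsilon>0$ and every sufficiently large fixed Δ, approximation within $(1-\varepsilon)\gamma(\Delta)$ is NP-hard. Unless NP = coNP, no family of valid inequalities with short certificates achieves this ratio, even if its separation takes exponential time (Theorem 12 and Corollary 13).

We do not determine the leading constant of $\gamma(\Delta)$. The last two results do not need it, because their proofs transform an arbitrary large instance while losing only $o(\Delta)$ of its price of conflicts.

### 1.2. Related works

Without conflicts, the metric cut relaxation has gap at most 3/2 (Wolsey, 1980). Monma, Munson, and Pulleyblank (1990) compare metric two-connected networks with tours. The classical F-partition inequalities are due to Mahjoub (1994).

Darmann, Pferschy, Schauer, and Woeginger (2011) and Zhang, Kabadi, and Punnen (2011) prove hardness results for spanning trees with conflicts in general graphs, where even feasibility is NP-hard. Halldórsson, Kortsarz, Mitra, and Tonoyan (2018) seek spanning trees that split into few conflict-free sets. Albert, Frieze, and Reed (1995) find rainbow Hamiltonian cycles in unweighted complete graphs with bounded colour classes. We know of no earlier gap or approximation bound in terms of Δ for the metric DTECP.

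Our upper bounds use weighted independent transversals (Aharoni, Berger, & Ziv, 2007; Graf, Harris, & Haxell, 2021). The idea of converting an unspecified extremal instance into a hardness result is familiar from constraint satisfaction (Raghavendra, 2008). Other borrowed techniques are credited where they are used.

### 1.3. Organization of the paper

Section 2 defines the relaxations and gives bounds linear in Δ. Section 3 proves a repair theorem and uses it to reduce an instance to a form with small cells of coincident nodes. Section 4 plants conflicts in these cells to obtain the main results. Section 5 concludes.

### 1.4. Notations

The complete graph is $G=(V,E)$ and its weights are $c$, with $c(vv)=0$. The set of conflict pairs is $C$, and $D$ is the set of edges occurring in them. Edges outside $D$ are *free*. A *solution* is a conflict-free set $S\subseteq E$ such that $(V,S)$ is two-edge-connected.

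For $W\subseteq V$, the cut of $W$ is $\delta(W)$, and $E(W)$ is the set of edges inside $W$. For a function $f$ and a set $A$, we put $f(A)=\sum_{a\in A}f(a)$. Intermediate graphs may have parallel edges, and $S+X$ denotes a union with multiplicities. All constants in $O(\cdot)$ are absolute.

## 2. Formulation and linear bounds

### 2.1. Relaxations

Let $z_{\rm cut}$ be the minimum of $cx$ over all $x\in[0,1]^E$ with $x(\delta(W))\ge2$ for $\emptyset\ne W\subsetneq V$.

Let $V_0,\dots,V_p$ be a partition of $V$, and let $\delta(V_0,\dots,V_p)$ be the set of edges between different classes. Let $F,K_1,\dots,K_q$ be disjoint subsets of $\delta(V_0)$, where each $K_i$ consists of pairwise conflicting edges and $|F|+q$ is odd. The *disjunctive F-partition inequality* is

$$x\Big(\delta(V_0,\dots,V_p)\setminus\big(F\cup\textstyle\bigcup_iK_i\big)\Big)\ge p-\Big\lfloor\frac{|F|+q}{2}\Big\rfloor.\tag{1}$$

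Let TECP(G) be the convex hull of the two-edge-connected spanning edge sets, and STAB that of the conflict-free edge sets. Put

$$Q=\{x\in \mathrm{TECP}(G)\cap\mathrm{STAB}: x\text{ satisfies all inequalities (1)}\},\qquad z^*=\min_{x\in Q}cx.$$

Then $z_{\rm cut}\le z_0\le z^*\le\mathrm{opt}$. Every point of $Q$ satisfies all the inequalities of Almudahka et al. (2023), so a lower bound on $\mathrm{opt}/z^*$ applies to their relaxation.

We use three standard facts.

**(F1)** A Hamiltonian cycle of weight at most $\frac32z_{\rm cut}$ can be found in polynomial time (Wolsey, 1980). One of weight at most $\frac43z_0$ exists (Monma et al., 1990).

**(F2)** Every edge $uv$ has $c(uv)\le z_{\rm cut}/2$, since a feasible $x$ carries two units of flow from $u$ to $v$.

**(F3)** Every $S\subseteq E$ has a subset $S'$ that can be oriented with out-degrees at most two and satisfies $|S'\cap\delta(W)|\ge\min\{2,|S\cap\delta(W)|\}$ for all $W$. It suffices to take a maximal forest and a maximal forest of the remainder (Nagamochi & Ibaraki, 1992).

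### 2.2. An upper bound

**Theorem 1** (Aharoni et al. (2007); Graf et al. (2021)). *Let the vertices of a graph of maximum degree at most Δ be weighted and partitioned into blocks of size $b\in\{2\Delta,3\Delta\}$. Some stable set has one vertex in each block and at most a fraction $1/b$ of the total weight. For $b=3\Delta$, such a set can be found in expected polynomial time.*

**Lemma 2.** *Let $P=(v_1,\dots,v_n)$ be a Hamiltonian path in a Δ-instance, let $b\in\{2\Delta,3\Delta\}$, and let $R$ consist of the last $\min\{n,2b\}$ nodes of $P$. There is a conflict-free set $S$ with $c(S)\le(2b+1)c(P)$ in which every node outside $R$ has two edges to later nodes.*

**Proof.** For $v_i\notin R$, split the edges $v_iv_{i+j}$, $1\le j\le2b$, into two blocks of size $b$. For each $j$ we have $\sum_ic(v_iv_{i+j})\le j\,c(P)$. Hence the blocks have total weight at most $b(2b+1)c(P)$. Apply Theorem 1 to the conflict graph on these edges. □

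**Theorem 3.** *Every Δ-instance satisfies $\mathrm{opt}\le(10\Delta+\frac12)z_{\rm cut}$. A solution of weight at most $(15\Delta+\frac12)z_{\rm cut}$ can be found in expected polynomial time.*

**Proof.** Apply Lemma 2 with $c(P)\le\frac32z_{\rm cut}$. Let $(V,S)$ have $a_1$ connected components and $a_2$ two-edge-connected components, single nodes included. It has $a_2-a_1$ bridges.

If a two-edge-connected component misses $R$, the two forward edges of its last node are bridges. Thus $a_2-a_1\ge2(a_2-|R|)$, which gives $a_1+a_2\le4b$.

While some cut has at most one edge of $S$, add to $S$ a new free edge of that cut. Each step decreases $a_1+a_2$, so there are at most $4b-2$ steps. By (F2), the final weight is at most

$$\tfrac32(2b+1)z_{\rm cut}+(2b-1)z_{\rm cut}=(5b+\tfrac12)z_{\rm cut}.\qquad\square$$

### 2.3. Two examples

The next lemma supplies points of $Q$.

**Lemma 4.** *Let $(B,H)$ be a two-edge-connected subgraph of $G$. Let $V\setminus B$ be covered by disjoint sets $U_j$ of $t\ge4$ nodes, each meeting $B$ in exactly one node. Let $3/(t-1)\le\theta\le1$. Let $x$ be 1 on $H$, θ on every $E(U_j)$, and 0 elsewhere. If $x\in\mathrm{STAB}$, then $x\in Q$.*

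**Proof.** Add to $H$ a uniformly random Hamiltonian cycle of each $U_j$. The result is two-edge-connected and uses each edge of $E(U_j)$ with probability $2/(t-1)$. Adding further edges at random raises this probability to θ. Hence $x\in\mathrm{TECP}(G)$.

Let $y$ be the left-hand side of (1). Since $x(K_i)\le1$,

$$2y\ge\sum_{i=1}^px(\delta(V_i))-|F|-q\ge2p-|F|-q.$$

We must improve this bound by one. If the partition splits some $U_j$, then $x(\delta(V_i))\ge\theta(t-1)\ge3$ for some $i\ge1$, which suffices. Otherwise $y$ is an integer, and the improvement follows by parity. □

A *site* is a set of nodes placed at one point. To *group* some edges inside a site of $s$ nodes is to split them into at most $s^2/(2\Delta)+1$ classes of size at most Δ, and to put the edges of each class pairwise in conflict. In any solution, the grouped edges of the site have at most $s^2/\Delta+2$ ends in total.

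The first example shows a linear gap directly.

**Proposition 5.** *For every $\Delta\ge21$, some Δ-instance has $\mathrm{opt}/z^*\ge\Delta/11-3$.*

**Proof.** Let $h$ be an integer nearest to $3\Delta/98$. Take two sites of $14h$ nodes at distance 1. Split each site into $h$ pairs of 7-node sets. Put each edge inside such a set in conflict with the 21 edges inside its partner.

Let $H$ be a cycle of weight 2 through one node of every set. The edges of $H$ and all edges between the sites are free. Group the remaining edges of each site.

The vector equal to 1 on $H$ and $\frac12$ inside the sets is the average of two conflict-free sets. By Lemma 4, $z^*\le2$.

In each pair, a solution leaves at least one set without inner edges. The six nodes of that set outside $H$ need twelve ends of grouped or crossing edges. Counting in one site gives

$$\mathrm{opt}\ge12h-\frac{196h^2}{\Delta}-2\ge\frac{9\Delta}{49}-\frac{49}{\Delta}-2,$$

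and the claim follows. □

The second example uses complete bipartite conflict graphs, as do the extremal examples for independent transversals (Szabó & Tardos, 2006).

**Proposition 6.** *We have $\gamma(\Delta)\ge\frac{17}{32}\Delta-3$, even for points in the Euclidean plane.*

**Proof.** The bound is trivial for $\Delta<8$. Otherwise place $2m$ sites at the vertices of a regular polygon with unit sides. They are alternately *large*, with Δ nodes, and *small*, with $s=2\lfloor\Delta/8\rfloor$ nodes. Then $z_0\le2m$.

Group all edges inside each site. Pair the nodes of each small site and add the following conflicts.

- The Δ edges from a node of a small site to the preceding site are pairwise in conflict.
- For paired nodes $v,v'$, each edge from $v$ to the following site conflicts with each edge from $v'$ to that site.

Call an edge *short* if it joins consecutive sites, and *long* if it joins two non-consecutive sites. Long edges are free, so we obtain a Δ-instance for large $m$.

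In a solution, at least $2\Delta-(\Delta+2)=\Delta-2$ edges leave each large site. In each pair of a small site, some node has no edge to the following site. That node has at most one short edge, so it has a grouped or a long edge. Hence the number of long edges leaving a small site is at least

$$\frac s2-\frac{s^2}{\Delta}-2\ge\frac{\Delta}{16}-\frac52.$$

Adding these counts over all sites counts each short edge once and each long edge twice. A long edge has weight at least $2\cos(\pi/2m)$. Therefore $\mathrm{opt}\ge m\cos(\pi/2m)\,(\frac{17}{16}\Delta-\frac92)$. Let $m\to\infty$. □

## 3. Repair and reduction operations

### 3.1. Neighbourhoods

For $1\le k\le n$, let $r_k(v)$ be the least radius of a closed ball around $v$ containing at least $k$ nodes. Then

$$|r_k(u)-r_k(v)|\le c(uv),\qquad r_k(V)\le2kz_0.\tag{2}$$

For the second inequality, take a tour of weight at most $2z_0$ and bound $r_k(v)$ by the weight of the $k-1$ tour edges following $v$.

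The next lemma uses the greedy choice of disjoint balls known from facility location (Shmoys, Tardos, & Aardal, 1997).

**Lemma 7.** *There are $k$-element sets $N_k(v)$, $v\in V$, such that all nodes of $N_k(v)$ are within distance $4r_k(v)$ of $v$, and each node belongs to $N_k(v)$ for at most $2k$ nodes $v$.*

**Proof.** Choose a set $\Gamma(v)$ of $k$ nodes within distance $r_k(v)$ of $v$. Scan the nodes by nondecreasing $r_k$. If $\Gamma(v)$ meets $\Gamma(a)$ for an earlier centre $a$, assign $v$ to one such $a$. Otherwise make $v$ a centre, assigned to itself. Each node $v$ is within distance $2r_k(v)$ of its centre.

Let $u_1,u_2,\dots$ be the nodes assigned to $a$, in scanning order. Put $N_k(u_j)=\Gamma(a)$ for $j\le k$, and $N_k(u_j)=\{u_{j-k},\dots,u_{j-1}\}$ for $j>k$. The distance bound follows from the triangle inequality. The sets $\Gamma(a)$ of the centres are disjoint, so a node is used at most $k$ times by each of the two rules. □

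### 3.2. Repairing a partial solution

A *link* is an ordered pair $(u,v)$ of distinct nodes, regarded as an additional undirected edge of weight $c(uv)$. We want to complete a conflict-free set by turning links into paths of $G$. These paths may displace existing edges, whose replacements may displace others. The next theorem bounds the cost of this cascade.

**Theorem 8.** *Consider a Δ-instance and an integer $k$ with $4000\Delta\le k\le n$. Let $S\subseteq E$ be conflict-free. Let $X$ be a family of links, at most six at each node, such that $(V,S+X)$ is two-edge-connected. Then*

$$\mathrm{opt}\le c(S)+c(X)+16\sum_{(u,v)\in X}r_k(u)+O\Big(\frac{\Delta}{k}\Big)\big(c(S)+\Delta z_0\big).$$

**Proof.** Put $k_0=4000\Delta$. By (F3), we may assume that $S$ is oriented with out-degrees at most two.

*Step 1: Spare links.* For each node $h$ with in-neighbours $u_1,\dots,u_d$, $d\ge1$, create the ring of links

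$$(h,u_1),(u_1,u_2),\dots,(u_d,h).$$

We say that the edge $u_ih$ *calls* the two links of this ring at $u_i$. Let $Y$ be the family of all these links. Each node lies in at most three rings, hence in at most six links of $Y$. Each link of $Y$ is called by at most two edges, and $c(Y)\le2c(S)$.

Suppose that we delete any edges of $S$ from $S+X$ and add the links they call. The graph remains two-edge-connected. Indeed, let $u_ih$ be deleted. Walk from $u_i$ around the ring in each direction. Stop at $h$, or at the first $u_j$ whose edge $u_jh$ survives and then take that edge. This gives two edge-disjoint paths from $u_i$ to $h$. So every cut that lost an edge still has at least two.

*Step 2: Random detours.* Let $\lambda=(u,v)$ be a link. Put $\kappa=k$ if $\lambda\in X$, and $\kappa=k_0$ if $\lambda\in Y$. A *detour* for λ is a conflict-free path $(u,w,w',v)$ on four distinct nodes with $w,w'\in N_\kappa(u)$. Its weight is at most $c(uv)+16r_\kappa(u)$.

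Of the $\kappa^2$ pairs $(w,w')$, at most $5\kappa$ repeat a node. For each of the three pairs of edges of the path, at most $\Delta\kappa$ choices create a conflict. So there are at least $\kappa^2/2$ detours. Choose one, $P_\lambda$, uniformly and independently for every link.

Fix an edge $e$ and one of the families $X,Y$. At most 12 links of the family have an end in $e$, and each uses $e$ with probability at most $2/\kappa$. Any other link $(u,v)$ can use $e$ only as its middle edge, which requires $e\subseteq N_\kappa(u)$. By Lemma 7 there are at most $12\kappa$ such links, and each uses $e$ with probability at most $4/\kappa^2$. The sum of these probabilities is at most $72/\kappa$.

A detour *hits* an edge $f$ if it contains $f$ or an edge in conflict with $f$. As $\Delta+1\le2\Delta$, every edge $f$ satisfies

$$\sum_{\lambda\in X}\Pr[P_\lambda\text{ hits }f]\le\frac{144\Delta}{k},\qquad\sum_{\lambda\in Y}\Pr[P_\lambda\text{ hits }f]\le\frac{144\Delta}{k_0}.\tag{3}$$

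*Step 3: Making the detours compatible.* Two links *clash* if the detour of one hits an edge of the detour of the other. By (3), every link λ satisfies

$$\sum_{\mu\ne\lambda}\Pr[\lambda,\mu\text{ clash}]\le\frac{864\Delta}{k_0}<\frac14.$$

We use the counting argument of Rosenfeld (2020) and Wanless and Wood (2022). Let $\varphi(\Lambda)$ be the probability that no two links of a family Λ clash. We claim that $\varphi(\Lambda)\ge\frac12\varphi(\Lambda-\lambda)$ for all $\lambda\in\Lambda$. This follows by induction on $|\Lambda|$ from

$$\varphi(\Lambda-\lambda)-\varphi(\Lambda)\le\sum_{\mu\in\Lambda-\lambda}\Pr[\lambda,\mu\text{ clash}]\,\varphi(\Lambda-\lambda-\mu)\le\tfrac12\varphi(\Lambda-\lambda).$$

We may therefore condition on the absence of clashes in $\Lambda=X+Y$. Write $\Pr^*$ for the conditional probability. If events $\mathcal E_0,\dots,\mathcal E_j$ depend respectively on the detours of distinct links $\lambda_0,\dots,\lambda_j$, then

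$${\Pr}^*\Big[\bigcap_i\mathcal E_i\Big]\le\frac{\varphi(\Lambda-\lambda_0-\dots-\lambda_j)}{\varphi(\Lambda)}\prod_i\Pr[\mathcal E_i]\le\prod_i2\Pr[\mathcal E_i].\tag{4}$$

Estimates of this kind appear in Haeupler, Saha, and Srinivasan (2011).

*Step 4: The cascade.* Initially the links of $X$ are *active*. An edge of $S$ is *displaced* when the detour of an active link hits it, and the links it calls then become active. Continue until nothing changes.

The undisplaced edges and the detours of the active links are edge-disjoint and jointly conflict-free. By Step 1 they form a solution.

If $f$ is displaced, there is a chain $\lambda_0,f_0,\dots,\lambda_j,f_j=f$ in which $\lambda_0\in X$, each $P_{\lambda_i}$ hits $f_i$, and $f_{i-1}$ calls $\lambda_i$ for $i\ge1$. A shortest chain has distinct links. We sum over chains backwards from $f$, using (3), (4) and the fact that a link has at most two callers. This gives

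$${\Pr}^*[f\text{ is displaced}]\le\frac{288\Delta}{k}\sum_{j\ge0}\Big(\frac{576\Delta}{k_0}\Big)^j\le\frac{576\Delta}{k}.$$

Thus a link of $Y$ is active with probability at most $1152\Delta/k$. The expected weight of the active detours of $Y$ is at most

$$\frac{1152\Delta}{k}\big(2c(S)+96\,r_{k_0}(V)\big).$$

By (2), this is within the last term of the theorem. The other terms pay for $S$ and for the detours of $X$. □

**Corollary 9.** *We have $\gamma(\Delta)\le(16\Delta+4)/3$.*

**Proof.** Let $z_0=1$, let $n$ be large, and put $k=\lfloor\sqrt n\rfloor$. A tour of weight at most $4/3$ has a subpath on $k$ nodes of weight at most $2k/n$. Open the tour into a path ending with this subpath, and apply Lemma 2 with $b=2\Delta$.

Let $X$ be a cycle of links through $R$ in path order. Then $S+X$ is two-edge-connected, as one sees by adding the nodes outside $R$ in reverse order. Moreover, $c(X)\le4k/n$ and $r_k(v)\le2k/n$ for $v\in R$. Theorem 8 gives $\mathrm{opt}\le\frac43(4\Delta+1)+o(1)$ as $n\to\infty$. □

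### 3.3. Reduction to cells

We now move most nodes into small cells of coincident nodes. The optimum without conflicts must not increase. The optimum with conflicts must remain large, even if conflicts are waived on a small node set and the instance is attached to an outside network.

**Proposition 10.** *Let $L\ge4000$, $t\ge L^2$ and $\Delta\ge L^3t^2$ be integers. Let $I$ be a Δ-instance with $z_0=1$ and $n\ge\Delta^3$, and put $r=r_{L\Delta}$. There exist a map $\pi:V\to V$, a two-edge-connected subgraph $(B,H)$ of $G$, a node $o\in B$, and disjoint $t$-node sets, called cells, with the following properties. Write $c'(uv)=c(\pi(u)\pi(v))$.*

*(i) The cells cover $V\setminus B$, and each meets $B$ in exactly one node. On each cell, π is constant and the values of $r$ are within a factor two of each other.*

*(ii) $c'(H)\le1$ and $r(B)=O(\Delta/L)$.*

*(iii) Let $B\subseteq T\subseteq V$, and let $S\subseteq E$ be such that $S\setminus E(T)$ is conflict-free. Let $J$ be a family of edges, possibly parallel, from $V$ to a new node ω, with $c'(u\omega)=c'(uo)+1/L$. If $S+J$ is two-edge-connected on $V\cup\{\omega\}$, then*

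$$c'(S)+c'(J)\ge\mathrm{opt}(I)-16\,r(T)-O(\Delta/L).$$

**Proof.** By (2), $r(V)\le2L\Delta$. Put $M=22L\Delta$, let $o$ minimize $r_M$, and put $\rho=r_M(o)$. Then $M\rho\le2M^2/n\le1$.

*Step 1: Arcs.* Partition the nodes of a tour of weight at most 2 into arcs of between $t^2$ and $2t^2$ consecutive nodes. For an arc $U$, let $\ell(U)$ be its length, and let $a_U\in U$ minimize $r$. Call $U$ *narrow* if $\ell(U)\le r(a_U)/L^2$, and *wide* otherwise.

On a narrow arc, $r(a_U)\le r(v)\le2r(a_U)$. On a wide arc, $r(v)\le2L^2\ell(U)$. Hence the nodes of the wide arcs have total $r$-value at most $8L^2t^2\le8\Delta/L$.

Let $A$ consist of $o$, all nodes $a_U$, and all nodes of wide arcs. Since $r(o)\le1$ and $\sum_Ur(a_U)\le r(V)/t^2$, we have $r(A)=O(\Delta/L)$.

*Step 2: A cheap network containing $A$.* Take an optimal TECP solution and grow a subgraph of it, starting from $o$. While some $a\in A$ is outside the current subgraph, add two edge-disjoint paths from $a$, each stopped at its first node in that subgraph. All the added paths are edge-disjoint, so their total weight is at most 1.

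Let $A'$ consist of $A$ and the ends of these paths. The far end of a path $P$ starting at $a$ has $r$-value at most $r(a)+c(P)$. Thus $r(A')\le3r(A)+1$.

Shortcut every path to the nodes of $A'$ that it visits. We obtain a multigraph on $A'$ of weight at most 1. It is two-edge-connected, because each stage adds a trail with both ends in the previous multigraph.

*Step 3: Cells.* Put $\pi(v)=v$ for $v\in A'$. Every other node $v$ lies in a narrow arc $U$, and we put $\pi(v)=a_U$. In both cases,

$$c(v\pi(v))\le r(\pi(v))/L^2,\qquad r(\pi(v))\le r(v).\tag{5}$$

For each narrow arc $U$, split $U\setminus A'$ into cells of size $t$ and fewer than $t$ leftover nodes. Let $B$ consist of $A'$, the leftover nodes, and one node of each cell. At most $3t$ nodes are added per arc, so

$$r(B)\le r(A')+6r(V)/t=O(\Delta/L).$$

Join each added node to its $a_U$ by two parallel edges of $c'$-weight zero. This gives a two-edge-connected multigraph on $B$ of $c'$-weight at most 1. Among all such multigraphs, let $H$ have the fewest edges.

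The graph $H$ is simple. Otherwise, by minimality, two copies of an edge $uv$ form a cut. As $|B|\ge3$, we may assume that $v$ has a neighbour $w$ on its own side. Both sides are two-edge-connected, so replacing $vw$ and one copy of $uv$ by $uw$ preserves two-edge connectivity. This contradicts minimality. Properties (i) and (ii) follow.

*Step 4: Proof of (iii).* By Theorem 3, we may assume that $c'(S)+c'(J)\le11\Delta$. Then $|J|\le M/2$. We may also assume that each node of $V$ meets at most two edges of $J$ and, by (F3), that $S$ is oriented with out-degrees at most two.

At least $M$ nodes lie within distance ρ of $o$. Among them choose distinct nodes $y_e$, $e\in J$, none of which is an end of an edge of $J$. Each satisfies $r(y_e)\le2\rho$. Put $T'=T\cup\{y_e:e\in J\}$ and $S_0=S\setminus E(T)$. Let $X$ consist of the links $(y_e,u)$ for $e=u\omega\in J$, together with a directed cycle through $T'$ in tour order. Each node is in at most four links.

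The graph $(V,S_0+X)$ is two-edge-connected. A cut that splits $T'$ contains two links of the cycle. Any other cut is $\delta(W)$ with $W\cap T'=\emptyset$. Each edge of $S+J$ leaving such a set $W$ belongs to $S_0$ or corresponds to a link leaving $W$.

By (2) and (5), an edge of $S_0$ oriented from $u$ to $v$ satisfies

$$c(uv)\le(1+L^{-2})\,c'(uv)+2r(u)/L^2.$$

For $e=u\omega\in J$, we have $c(y_eu)\le\rho+c'(uo)+r(u)/L^2$. The cycle has weight at most 2. Summing gives

$$c(S_0)+c(X)\le c'(S)+c'(J)+O(\Delta/L).$$

Finally, $\sum_{(u,v)\in X}r(u)\le r(T)+4|J|\rho\le r(T)+2$. Since $c(S_0)=O(\Delta)$, Theorem 8 with $k=L\Delta$ yields (iii). □

## 4. Limits of valid inequalities

### 4.1. The strengthened relaxation

Define $\gamma^*(\Delta)$ in the same way as $\gamma(\Delta)$, with $z^*$ in place of $z_0$.

**Theorem 11.** *We have*

$$\gamma(\Delta)-O(\Delta^{10/11})\le\gamma^*(\Delta)\le\gamma(\Delta).$$

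*Moreover, there are Δ-instances in the Euclidean plane with $\mathrm{opt}/z^*\ge\frac{17}{32}\Delta-O(\Delta^{10/11})$.*

**Proof.** The upper bound follows from $z^*\ge z_0$. For the lower bound we may assume that Δ is large. Put

$$L=\lfloor(\Delta/16)^{1/11}\rfloor,\qquad g=L^2,\qquad t=4g^2.$$

Apply Proposition 10 to any Δ-instance $I$ with $z_0=1$ and $n\ge\Delta^3$. Split every cell into $g$ equal parts, numbered $1,\dots,g$. The *type* of an edge inside a cell is the unordered pair of the part numbers of its ends, which may be equal. There are at most $g^2$ types.

Define an instance $I'$ with weights $c'$ as follows. Delete from $C$ every pair containing an edge of $H$ or an edge inside a cell. Then put two edges of $D$ in conflict whenever they lie in the same cell and have different types. Free edges remain free and $t^2\le\Delta$, so $I'$ is a Δ-instance.

Choose at most one type at random, each with probability $1/g^2$. The set consisting of $H$ and all cell edges of the chosen type is conflict-free in $I'$. Its expected incidence vector satisfies the hypotheses of Lemma 4 with $\theta=1/g^2$. Cell edges have weight zero, so $z^*(I')\le c'(H)\le1$.

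Now let $S$ be a solution of $I'$. In each cell, the inner edges of $S\cap D$ have a common type, so they lie within at most two parts. Let $T$ consist of $B$ and these parts. By Proposition 10(i) and (ii),

$$r(T)\le r(B)+\frac4g\,r(V)=O(\Delta/L).$$

The set $S\setminus E(T)$ contains no edge of $H$ and no edge of $D$ inside a cell. Hence it is conflict-free in $I$. Apply Proposition 10(iii) with $J$ consisting of two copies of $o\omega$. We obtain

$$\mathrm{opt}(I')\ge\mathrm{opt}(I)-O(\Delta^{10/11}).$$

Taking the supremum over $I$ and letting $n\to\infty$ proves the lower bound.

The map π only moves nodes onto positions of other nodes. The planar statement therefore follows by starting from the instances of Proposition 6. □

### 4.2. Arbitrary families of valid inequalities

We use the following form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for bounded occurrences). For every $\eta>0$ there is an integer $d$ for which the following problem is NP-hard. We are given $m$ constraints, each on two variables and with at most $d$ satisfying assignments, and each variable occurs in at most $d$ constraints. We must distinguish the case where all constraints can be satisfied from the case where at most $\eta m$ can.

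**Theorem 12.** *For every $\varepsilon>0$ and every sufficiently large fixed Δ, the following problem is NP-hard. Given a Δ-instance and a two-edge-connected spanning subgraph of weight β, possibly containing conflicts, distinguish between*

$$\mathrm{opt}\le\beta\qquad\text{and}\qquad\mathrm{opt}>(1-\varepsilon)\gamma(\Delta)\,\beta.$$

The factor is asymptotically best possible for this problem, since $\mathrm{opt}\le(\gamma(\Delta)+o(1))\beta$ as $n\to\infty$.

**Proof.** Choose $L\ge4000$ large in terms of ε. Put $\eta=1/L^2$ and take the corresponding $d$. Fix a prime $t>\max\{L^2,2d\}$ and any $\Delta\ge\max\{L^3t^2,2d^2t\}$.

Fix a Δ-instance $I$ with $n\ge\Delta^3$, $z_0=1$ and $\mathrm{opt}(I)>\gamma(\Delta)-1$. By continuity, its weights may be taken rational. Apply Proposition 10 to $I$. All these objects have constant size.

Given $m\ge3$ constraints, take one copy of $(V,c')$ for each. Join nodes $u,v$ of different copies by a free edge of weight

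$$c'(uo)+c'(vo)+2/L.$$

The weights are metric, and the free edges form a 3-edge-connected spanning graph.

Identify each cell with $\mathbb Z_t$. The steps $1,\dots,d$ define $d$ edge-disjoint Hamiltonian cycles of the cell. In every cell of copy $i$, use a different cycle for each satisfying assignment of constraint $i$, and *label* its edges with that assignment.

In each copy, keep the pairs of $C$ in which neither edge is labelled or belongs to $H$. Following the consistency graph of Feige et al. (1996), put two labelled edges in conflict if both of these conditions hold:

- they come from the same cell of $I$, in the same copy or in different copies;
- their labels give some variable different values.

A labelled edge has at most $2d^2t$ conflicts, so we obtain a Δ-instance.

Take all copies of $H$, a Hamiltonian cycle in every cell of every copy, and a cycle through the copies of $o$. This subgraph is two-edge-connected and has weight

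$$\beta=m\big(c'(H)+2/L\big)\le m(1+2/L).$$

If some assignment satisfies all constraints, use the cycles labelled by it. The subgraph is then conflict-free, so $\mathrm{opt}\le\beta$.

Suppose instead that at most $\eta m$ constraints can be satisfied, and let $S$ be a solution. Let $T_i$ consist of $B$ and the cells in which $S$ uses a labelled edge of copy $i$. For a fixed cell, the labels used in its copies are pairwise consistent. Hence labels are used in at most $\eta m$ of its copies, and

$$\sum_{i=1}^mr(T_i)\le m\,r(B)+\eta m\,r(V)=m\cdot O(\Delta/L).$$

Let $S_i$ be the part of $S$ inside copy $i$. Contract all other copies to a node ω, and let $J_i$ be the resulting edges between copy $i$ and ω. Then $S_i+J_i$ is two-edge-connected, and $S_i\setminus E(T_i)$ is conflict-free in $I$. By Proposition 10(iii), the weight of $S$ is

$$\sum_{i=1}^m\big(c'(S_i)+c'(J_i)\big)\ge m\big(\gamma(\Delta)-O(\Delta/L)\big).$$

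Proposition 6 gives $\gamma(\Delta)\ge\Delta/2$ for our Δ. Thus $\mathrm{opt}\ge(1-O(1/L))\gamma(\Delta)\beta$, which suffices for large $L$. □

Consider a family of valid inequalities for the DTECP, defined for every instance. Call it *certifiable* if each member has polynomial encoding length and a polynomial-size certificate of membership that can be checked in polynomial time. The cut, clique, odd cycle and disjunctive F-partition inequalities are all certifiable.

**Corollary 13.** *Let $\varepsilon>0$, and let Δ be fixed and sufficiently large.*

*(i) Unless P = NP, no polynomial-time algorithm approximates all Δ-instances within $(1-\varepsilon)\gamma(\Delta)$. In particular, none achieves the ratio $\Delta/2$.*

*(ii) Unless NP = coNP, no linear relaxation given by the trivial inequalities and a certifiable family has gap at most $(1-\varepsilon)\gamma(\Delta)$ on all Δ-instances.*

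**Proof.** Part (i) follows from Theorem 12 and Proposition 6.

Suppose that a relaxation as in (ii) exists. Its value is at most β in the first case of Theorem 12, and exceeds β in the second. A value above β is certified by a basic dual solution, which uses at most $|E|$ inequalities, together with their membership certificates. The complement of an NP-complete problem would then be in NP. □

## 5. Concluding remarks

On large Δ-instances, the relaxation of Almudahka et al. (2023) has worst-case gap between $\gamma(\Delta)-O(\Delta^{10/11})$ and $\frac32\gamma(\Delta)$. The upper bound holds already for the cut inequalities alone, by (F1). Unless NP = coNP, further certifiable inequalities can therefore reduce this worst-case gap by a factor of at most $\frac32+o(1)$ as Δ grows.

These are worst-case statements, and they do not contradict the gains observed on benchmark instances. Our proofs of Theorems 11 and 12 become effective only for very large Δ, while Proposition 5 gives an explicit linear gap for moderate Δ.

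Two questions remain open. The first is whether $\gamma(\Delta)/\Delta$ converges, and to which value between $17/32$ and $16/3$. The second is whether a two-edge-connected spanning subgraph of weight β can be converted in polynomial time into a solution of weight $(1+o(1))\gamma(\Delta)\beta$.
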